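# On Unions and Boosting in Language Generation from Partially Sorted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra, and Velegkas [HKMV25] showed that language generation in the limit is not closed under finite unions, which rules out a natural form of boosting. Their adversary does no more than interleave two sorted lists. We ask what remains of union-closedness and boosting when the data is a merge of $k$ sorted streams, and we give exact answers for arbitrary collections.

First, a finite union is generatable as soon as every union of $k$ of its parts is, and $k$ cannot be lowered. Second, the optimal success probability of randomized generation is *quantized*. Over all collections it takes finitely many values, which are described by a $k$-round selection game. For two streams they are $0,\frac12,1$, and for three streams they are $0,\frac13,\frac23,1$. Third, we prove a dichotomy for all restrictions defined by forbidden order patterns. If even one permutation that a stack can produce is forbidden, both phenomena persist. Otherwise, no bounded number of parts decides a union, and every real number in $[0,1]$ is an optimal success probability.

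## 1 Introduction

Suppose we have several language generators and know that some of them work. Can we build one generator that works? The obstacle is that positive examples do not expose mistakes. A generated string that has not appeared in the data may be invalid, or it may only be late. The answer should therefore depend on how the data can be reordered, and this paper studies that dependence.

**Language Generation in the Limit.** In the model of Kleinberg and Mullainathan [KM24], an adversary picks a language $K$ from a known collection $\mathcal L$ and lists its elements. After each example, the generator outputs a string. It succeeds if all but finitely many outputs are unseen members of $K$. Every countable collection is generatable [KM24]. Li, Raman, and Tewari [LRT25] considered uncountable collections and asked whether generatability is preserved by finite unions. It is not [HKMV25, BPZ26].

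**Our Main Questions.** The adversary of [HKMV25] lists positive integers in increasing order and negative integers in decreasing order. When $\mathbb Z$ is ordered by absolute value, its enumeration is a merge of *two sorted streams*. With *one* sorted stream, Panigrahi, Wei, and Zhang [PWZ26b] showed that even countable unions preserve generatability. One might conclude that the second stream already gives the adversary its full power over unions. We ask whether this is so.

▷ **Q1.** *Does any form of union-closedness survive against $k$ sorted streams?*

The lower bound for unions in [HKMV25] concerns deterministic generators. A randomized generator can choose one of the two given generators by a coin toss, and succeed with probability $1/2$.

▷ **Q2.** *Against $k$ sorted streams, how far can the success probability of a randomized generator be boosted?*

Merging $k$ streams is the same as forbidding a decreasing subsequence of length $k+1$. Other order patterns can be forbidden in its place.

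▷ **Q3.** *Which forbidden patterns make it possible to combine generators?*

### 1.1 Our Contributions

▷ **A Helly Theorem for Unions.** Against $k$ streams, a finite union is generatable if and only if every union of at most $k$ of its parts is. The number $k$ is optimal, so every additional stream makes the adversary strictly stronger (Theorem 3.1). This answers **Q1**.

▷ **Quantization of the Success Probability.** Against $k$ streams, the optimal success probabilities of all collections form a finite set $V_k$ of rationals, which we identify. Any guarantee that lies between two consecutive elements of $V_k$ can therefore be boosted arbitrarily close to the larger one (Theorem 3.2). This answers **Q2**.

▷ **A Stack Is the Only Obstruction.** Both results hold, with some finite $k$, exactly when the allowed orders omit some permutation that a stack can produce (Theorem 3.3). This answers **Q3**. For generators that never output one string infinitely often, we also find the exact $k$ for every set of forbidden patterns (Theorem A.1).

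**Technical Novelty.** The proofs rest on three ideas.

*Idea 1 (One Auditor per Level of Disorder).* We run $k$ tests, called auditors, that demand increasingly strong evidence before declaring an output wrong. One of them settles on generators that work, although we never learn which one.

*Idea 2 (A Finite Game).* Choosing which auditors to obey is a game with $k$ rounds, however many generators are being combined. We apply it to a large number of independent copies of one randomized generator. Since the game has finitely many possible values, this rounds the success probability up.

*Idea 3 (A Nested Diagonalization).* We nest $k$ diagonalizations and use them to extract a strategy for the same game from an arbitrary randomized generator. The construction can be carried out with $k$ streams or with one stack.

### 1.2 Related Work

**Unions of Generatable Collections.** Non-closure was proved in [HKMV25] and by Bai, Panigrahi, and Zhang [BPZ26]. Our hard collections generalize the pair in [HKMV25, Theorem 3.1]. Li, Han, Jiang, and Gao [LHJG26] characterize deterministic generation under arbitrary enumerations by finite witnesses. The hierarchy in [PWZ26a] concerns the fraction of wrong outputs, whereas we study the probability of being eventually always correct.

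**Restricted Enumerations.** The closest work is [PWZ26b], whose *neutral* model is our case $k=1$. They prove closure under countable unions by using skipped strings as evidence of errors, and they deduce a separation from adversarial generation. Our auditors extend their idea to data in which skipped strings may still arrive. Enumerations of bounded displacement are used in [MVYZ25] to tolerate contamination.

**Inductive Inference.** Apsītis, Freivalds, Simanovskis, and Smotrovs [AFSS01] asked, for identification, whether learnability of all unions of $n-1$ out of $n$ classes implies learnability of the full union. They also related this question to teams of learners. Our union number is their parameter, transferred to generation. Pitt [Pit89] found a discrete hierarchy of success probabilities for identifying functions, and Jain and Sharma [JS95] studied when a team of language learners can be replaced by one learner. Our Lemma 4.8 is a probabilistic version of the locking-sequence argument of Blum and Blum [BB75].

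## 2 Preliminaries

**Notation.** We identify strings with their ranks in a fixed listing, such as the length-lexicographic one, so the domain is $\mathbb N=\{1,2,\dots\}$. A *language* is an infinite subset of $\mathbb N$, and a *collection* is a nonempty set of languages. For finite sequences $\sigma,\tau$, we write $\sigma\tau$ for their concatenation. We write $\sigma<\tau$ if every entry of $\sigma$ is smaller than every entry of $\tau$. The maximum of the empty sequence is $0$.

**Language Generation in the Limit.** An *enumeration* $x=(x_1,x_2,\dots)$ of $K$ lists each element of $K$ exactly once, as in [HKMV25]. In particular, $x_t\to\infty$. Let $S_t=\{x_1,\dots,x_t\}$.

**Definition 2.1 (Generation).** A *generator* $G$ maps finite sequences to $\mathbb N$. On an enumeration $x$ of $K$, it is *correct* in round $t$ if $G(x_1,\dots,x_t)\in K\setminus S_t$. It *succeeds* on $x$ if it is correct in all but finitely many rounds.

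We assume that generators never output an element of $S_t$, since replacing such an output by $1+\max S_t$ can only help. A collection is *non-uniformly generatable* if some generator is correct, on every enumeration of each of its languages $K$, from a round that depends only on $K$.

A *randomized generator* is a family $(G_\omega)_{\omega\in[0,1]}$ of generators such that $\omega\mapsto G_\omega(\sigma)$ is measurable for every $\sigma$. The seed $\omega$ is uniform and is drawn once, after the enumeration has been fixed. One seed can be split into countably many independent seeds.

**Restricting the Order.** The *pattern* of a finite sequence of distinct integers is the permutation with the same relative order.

**Definition 2.2 (Order Class).** An *order class* $\mathcal P$ is a set of finite permutations that contains all increasing permutations and is closed under taking patterns of subsequences. A *$\mathcal P$-enumeration* is an enumeration all of whose prefixes have patterns in $\mathcal P$.

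The class of all permutations gives the model of [KM24]. Two other examples are central here.

- $\mathsf{Merge}_k$ consists of the permutations that split into at most $k$ increasing subsequences. The generator is not told which stream an example comes from.
- $\mathsf{Stack}$ consists of the permutations with no subsequence $c,a,b$ such that $a<b<c$. These *stack permutations* are exactly the orders obtained by passing a sorted list through a stack [Knu68, §2.2.1].

Note that $\mathsf{Merge}_k$ omits a stack permutation of length $k+1$, namely the decreasing one.

**Definition 2.3 (Union Number).** A collection is *$\mathcal P$-generatable* if one generator succeeds on every $\mathcal P$-enumeration of each of its languages. The *union number* $\operatorname{un}(\mathcal P)$ is the least $k\ge1$ with the following property: given finitely many collections, if every union of at most $k$ of them is $\mathcal P$-generatable, then so is the union of all of them. If there is no such $k$, it is $\infty$.

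Thus closure under finite unions means $\operatorname{un}(\mathcal P)=1$.

**Definition 2.4 (Spectrum).** The *optimal success probability* of $\mathcal L$ is
$$p_{\mathcal P}(\mathcal L)=\sup_G\ \inf_x\ \Pr[G\text{ succeeds on }x],$$
where $G$ ranges over randomized generators and $x$ over $\mathcal P$-enumerations of languages in $\mathcal L$. The *spectrum* $\operatorname{Spec}(\mathcal P)$ is the set of values $p_{\mathcal P}(\mathcal L)$ over all collections $\mathcal L$.

## 3 Our Results and Technical Overview

### 3.1 Unions Against $k$ Streams

**Theorem 3.1.** *For every $k\ge1$, $\operatorname{un}(\mathsf{Merge}_k)=k$. Moreover, for every $k\ge2$ there are $k$ collections such that:*

▷ *the union of any $k-1$ of them is non-uniformly generatable under arbitrary enumerations;*

▷ *the union of all $k$ is $\mathsf{Merge}_{k-1}$-generatable but not $\mathsf{Merge}_k$-generatable.*

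So whenever a two-stream adversary defeats a finite union of generatable collections, it already defeats the union of two of them.

For $k\ge2$, the restriction to finite unions is necessary. The proof of [HKMV25, Theorem 3.2] uses two streams to defeat a uniformly generatable collection together with countably many singletons, and every finite union of these collections is generatable [LRT25].

### 3.2 Quantization of the Success Probability

Let $\mathcal J$ be a nonempty family of nonempty subsets of $[N]$, called *coalitions*. In each of $k$ rounds, a player is shown a coalition and must accept or reject it immediately. The accepted coalitions must have a common element. The player wants every coalition in every fixed sequence to be accepted with high probability.

Formally, a *history* is a sequence $h\in\mathcal J^i$ with $1\le i\le k$, and $J(h)$ denotes its last entry. A *rule* is a set $R$ of histories such that
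$$\bigcap\{J(h'):h'\in R\text{ is a prefix of }h\}\ne\emptyset\qquad\text{for every }h\in R.$$
Here $h$ counts as a prefix of itself. The value of the *selection game* is
$$v_k(\mathcal J)=\max_{\mu}\ \min_h\ \Pr_{R\sim\mu}[h\in R],$$
where $\mu$ ranges over distributions on rules. Let $V_k$ consist of $0$ and all values $v_k(\mathcal J)$, over all $N$ and $\mathcal J$.

**Theorem 3.2.** *For every $k\ge1$, $\operatorname{Spec}(\mathsf{Merge}_k)=V_k$. This is a finite set of rationals. It contains $0,\frac1k,\frac2k,\dots,1$ and has no element in $(0,\frac1k)$ or $(1-\frac1k,1)$. The first cases are*
$$V_1=\{0,1\},\qquad V_2=\{0,\tfrac12,1\},\qquad V_3=\{0,\tfrac13,\tfrac23,1\}.$$
*Further, if $p_{\mathsf{Merge}_k}(\mathcal L_i)>0$ for every $i\in\mathbb N$, then $p_{\mathsf{Merge}_k}(\bigcup_i\mathcal L_i)\ge1/k$.*

Against two streams, then, any positive success probability can be raised to $1/2$, and any probability above $1/2$ can be raised arbitrarily close to $1$. A union of two generatable collections can cost a factor of two, and a union of countably many costs no more. For larger $k$ the values need not be evenly spaced: for instance, $3/5\in V_4$.

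### 3.3 A Dichotomy for All Order Classes

**Theorem 3.3.** *Let $\mathcal P$ be any order class.*

▷ *If $\mathcal P$ omits a stack permutation of length $k+1$, then $\operatorname{un}(\mathcal P)\le k$ and $\operatorname{Spec}(\mathcal P)\subseteq V_k$.*

▷ *If $\mathcal P\supseteq\mathsf{Stack}$, then $\operatorname{un}(\mathcal P)=\infty$ and $\operatorname{Spec}(\mathcal P)=[0,1]$.*

Hence every spectrum is either a finite set of rationals or the whole unit interval. The second case includes the original model of [KM24].

### 3.4 Technical Overview

**Warm-Up: Two Streams.** Suppose all pairwise unions of $\mathcal L_1,\dots,\mathcal L_m$ are generatable. Fix a generator for each pair, and let coalition $i$ consist of the generators whose pair contains $i$. If $K\in\mathcal L_i$, then every member of coalition $i$ succeeds.

Two auditors each hold a coalition and replace it when they believe it has erred. The first regards an output as wrong once the data has skipped over it. The second waits for two examples that arrive in decreasing order and both exceed the output. That output can no longer arrive, since it would complete a decreasing triple.

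If the data is eventually sorted, the first auditor settles on a successful coalition. Otherwise the second does. We need not decide which case holds, because the two coalitions always share a generator, and we can copy its output.

**Why the Game Is Online.** In general, some auditor $\ell$ settles on a successful coalition. The auditors above $\ell$ also stop changing, while those below $\ell$ may change forever. If the $k$ coalitions have no common member, we must choose at random which ones to obey. To be eventually always correct, we make the decision about auditor $\ell$ without looking at the auditors below it. This is the selection game, with the coalitions presented from auditor $k$ down to auditor $1$.

**The Lower Bound.** We color the integers with $N$ colors, and consider languages that contain almost every integer whose color lies in some coalition. The adversary picks a coalition and finds a prefix that commits a set of seeds to its colors. The commitment survives every continuation that uses one stream fewer, because the remaining stream can later supply whatever was skipped. The adversary repeats this with further coalitions until it runs out of streams. Each output has only one color, so the commitments of a typical seed form a rule of the selection game.

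## 4 Proofs

Sections 4.1–4.3 prove the upper and lower bounds that the three theorems share. Sections 4.4–4.6 derive the theorems.

### 4.1 The Selection Game

For $1\le a\le m$, define $\mathcal J_{a,m}=\{J_1,\dots,J_m\}$ as follows. The ground set consists of the $a$-element subsets of $[m]$, and $J_i$ consists of those that contain $i$. Each $J_i$ is an $a/m$ fraction of the ground set. Any $a$ of these coalitions intersect, and no $a+1$ of them do.

**Lemma 4.1.**

1. *$V_k$ is a finite set of rationals.*
2. *If every coalition has size at least $rN$, then $v_k(\mathcal J)\ge r$.*
3. *Always $v_k(\mathcal J)\ge1/k$. If any $k$ coalitions, not necessarily distinct, intersect, then $v_k(\mathcal J)=1$. Otherwise $v_k(\mathcal J)\le1-1/k$.*
4. *$v_k(\mathcal J_{a,k})=a/k$.*
5. *$V_k=\{0,1/k,\dots,1\}$ for $k\le3$, and $3/5\in V_4$.*

*Proof.* (1) Each value is the optimum of a finite linear program with integer coefficients, so it is rational.

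Define the *type* of a full history $(J_1,\dots,J_k)$ to be the family of nonempty sets $I\subseteq[k]$ with $\bigcap_{i\in I}J_i\ne\emptyset$. Define the type of a shorter sequence, including the empty one, to be the set of types of its one-step extensions. By backward induction, the number of possible types is bounded in terms of $k$ alone.

Suppose the empty sequence has the same type for $\mathcal J$ and $\mathcal J'$. Define a type-preserving map $\phi$ from sequences over $\mathcal J$ to sequences over $\mathcal J'$ as follows. It fixes the empty sequence, and $\phi(hJ)$ is a one-step extension of $\phi(h)$ with the same type as $hJ$.

If $R'$ is a rule for $\mathcal J'$, then $\phi^{-1}(R')$ is a rule for $\mathcal J$. Indeed, the same rounds are accepted along a full history $h$ and along $\phi(h)$, and these two histories have the same type. Pulling back an optimal distribution gives $v_k(\mathcal J)\ge v_k(\mathcal J')$, and symmetry gives equality. So there are finitely many values.

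(2) Draw $c\in[N]$ uniformly and accept exactly the coalitions that contain $c$.

(3) Accepting only in one uniformly random round achieves $1/k$. If any $k$ coalitions intersect, accept everything. Otherwise there is a full history along which every rule accepts at most $k-1$ times.

(4) The lower bound follows from (2). Along $(J_1,\dots,J_k)$, every rule accepts at most $a$ times.

(5) For $k\le2$, use (3) and (4). For $k=3$, all four values occur by (4). Suppose $v_3(\mathcal J)<1$. There are three cases.

- Any two coalitions intersect. Rejecting one uniformly random round achieves $2/3$, which is optimal by (3).
- Three coalitions are pairwise disjoint. The value is at most $1/3$, and it equals $1/3$ by (3).
- Two coalitions are disjoint, but no three are pairwise disjoint. The value is at most $1/2$. To achieve it, we divide the three coalitions online into two groups, each with a common element, and accept a group chosen at random in advance. If the first two coalitions intersect, they form one group and the third forms the other. If not, they go into different groups, and the third joins one that it intersects.

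Finally, let $k=4$ and take the coalitions $\{1,4,5\},\{2,4,5\},\{3,4,5\},\{1,2,3\}$. The value is at least $3/5$ by (2). When they are presented in this order, the acceptance indicators satisfy $a_1+a_2+a_3+2a_4\le3$. So the value is exactly $3/5$. ∎

### 4.2 Combining Generators

Fix $n\ge1$. A *tower of height $1$* is a single integer. A *row of height $j$* is a concatenation $B_1\cdots B_n$ of towers of height $j$ with $B_1<\dots<B_n$. A *tower of height $j+1$* is a row of height $j$ followed by one integer smaller than all its entries. When we say that a sequence contains a tower or a row, we mean as a subsequence, not necessarily a contiguous one.

**Lemma 4.2.** *If $1\le m\le n$, then every stack permutation of length at most $m$ is the pattern of a subsequence of every row of height $m$.*

*Proof.* We use induction on $m$. The case $m=1$ is immediate. For $m>1$, split a nonempty stack permutation as $\alpha y\beta$, where $y$ is its smallest entry. Then $\alpha<\beta$, since entries $c$ of $\alpha$ and $b$ of $\beta$ with $c>b$ would give the forbidden subsequence $c,y,b$.

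Repeating this on $\beta$ writes the permutation as $\alpha_1y_1\cdots\alpha_ry_r$, where $r\le m$, $y_i<\alpha_i$, and $\alpha_1y_1<\dots<\alpha_ry_r$. Each $\alpha_i$ has the pattern of a stack permutation of length at most $m-1$. By induction, it embeds in the row of height $m-1$ that begins the $i$-th tower. Send $y_i$ to the last entry of that tower. ∎

For the rest of Section 4.2, assume that **$\mathcal P$ omits a stack permutation of length $k+1$**, and set $n=k+1$. By Lemma 4.2, no $\mathcal P$-enumeration contains a row of height $k+1$.

Let $(G_c)$ be a finite or countable family of generators. Let $\mathcal J$ be a nonempty family of coalitions, meaning nonempty finite sets of indices. A coalition is *good* on $x$ if all its members succeed on $x$.

**Lemma 4.3 (Auditors).** *There are coalitions $H_1(t),\dots,H_k(t)\in\mathcal J$, determined by the examples and the generators' outputs up to round $t$, with the following property. For every $\mathcal P$-enumeration on which some coalition is good, there is an $\ell\in[k]$ such that $H_\ell(t),\dots,H_k(t)$ are eventually constant and the final value of $H_\ell(t)$ is good.*

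*Proof.* Fix a list in which every coalition occurs infinitely often. Each auditor $j\in[k]$ holds one entry of the list, starting with the first. Let $s$ be the round in which it last advanced, initially $0$.

In round $t$, a *pending claim* of the auditor is an integer outside $S_t$ that some member of its coalition output in one of the rounds $s+1,\dots,t$. The auditor advances to the next entry of the list if

> $x_{s+1},\dots,x_t$ contains a row of height $j$, and some pending claim is smaller than every entry of that row.

Let $H_j(t)$ be the coalition it holds at the end of round $t$.

Fix a $\mathcal P$-enumeration $x$ of a language $K$ on which some coalition is good. Call a height $j$ *recurrent* if every tail of $x$ contains a tower of height $j$. Since $x_t\to\infty$, every tail then contains a row of height $j$ whose entries exceed any prescribed bound. Height $1$ is recurrent, and height $k+1$ is not. Let $\ell$ be the largest recurrent height in $[k]$.

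*Step 1: Each auditor $j>\ell$ advances finitely often.* Some tail of $x$ contains no tower of height $j$. If the auditor advances in a round of this tail, it never advances again.

*Step 2: Auditor $\ell$ advances finitely often.* Suppose not. Then it takes up a fixed good coalition at arbitrarily late rounds, and abandons it each time. Choose such a round $s$ so late that the members of the coalition are correct in all later rounds, and $x_{s+1},x_{s+2},\dots$ contains no tower of height $\ell+1$.

The auditor abandons the coalition in some round $t>s$, because of a row and a pending claim $y$. By the choice of $s$, we have $y\in K\setminus S_t$, so $y$ is enumerated after round $t$. The row followed by $y$ is a tower of height $\ell+1$, a contradiction.

*Step 3: The final coalition of auditor $\ell$ is good.* Otherwise, after the last advance, one of its members outputs some $y\notin K$. This claim is pending forever. Since $\ell$ is recurrent, a row of height $\ell$ above $y$ appears later. The auditor then advances again, a contradiction. ∎

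**Lemma 4.4.** *Suppose the generators are $G_1,\dots,G_N$. To each rule $R$ of the $k$-round game one can associate a generator $G^R$ so that the following holds. For every $\mathcal P$-enumeration $x$ on which some coalition is good, there is a history $h_x$, independent of $R$, such that $G^R$ succeeds on $x$ whenever $h_x\in R$.*

*In particular, a suitable random choice of $R$ succeeds on every such $x$ with probability at least $v_k(\mathcal J)$.*

*Proof.* In round $t$, apply $R$ along the history $(H_k(t),H_{k-1}(t),\dots,H_1(t))$. Let $c$ be the least index that lies in all accepted coalitions, with $c=1$ if none is accepted. Copy the current output of $G_c$.

By Lemma 4.3, the prefix $(H_k(t),\dots,H_\ell(t))$ eventually equals a fixed history $h_x$, and $J(h_x)$ is good. If $h_x\in R$, then eventually the copied generator always belongs to $J(h_x)$. This coalition is finite, so all its members are correct from some common round onward. ∎

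**Proposition 4.5.** *Suppose $\mathcal P$ omits a stack permutation of length $k+1$. Then:*

1. *$\operatorname{un}(\mathcal P)\le k$;*
2. *$\operatorname{Spec}(\mathcal P)\subseteq V_k$;*
3. *if $p_{\mathcal P}(\mathcal L_i)>0$ for all $i\in\mathbb N$, then $p_{\mathcal P}(\bigcup_i\mathcal L_i)\ge1/k$.*

*Proof.* (1) Suppose $m>k$ and every union of $k$ of the collections $\mathcal L_1,\dots,\mathcal L_m$ is $\mathcal P$-generatable. For each $k$-element set $I\subseteq[m]$, choose a generator $G_I$ for $\bigcup_{i\in I}\mathcal L_i$. Use the coalitions $\mathcal J_{k,m}$. If $K\in\mathcal L_i$, then $J_i$ is good on every $\mathcal P$-enumeration of $K$.

Any $k$ coalitions intersect, so the set $R$ of all histories is a rule. By Lemma 4.4, the deterministic generator $G^R$ works for the full union.

(2) Let $p=p_{\mathcal P}(\mathcal L)$, and assume $p>0$. Let $v$ be the least element of $V_k$ with $v\ge p$. Since $V_k$ is finite, there are $0<r<r'<p$ with $V_k\cap[r,p)=\emptyset$. Choose a randomized generator that succeeds with probability at least $r'$ on every $\mathcal P$-enumeration of every language in $\mathcal L$.

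Run $N$ independent copies of it, and let $\mathcal J$ consist of all subsets of $[N]$ of size at least $rN$. By Lemma 4.1(2), $v_k(\mathcal J)\ge r$. This value belongs to $V_k$, so in fact $v_k(\mathcal J)\ge v$.

On any fixed such enumeration, Hoeffding's inequality shows that some coalition is good with probability at least $1-e^{-2N(r'-r)^2}$. Condition on the seeds of the copies, and apply Lemma 4.4 with an independently drawn rule. This gives
$$p\ \ge\ v\left(1-e^{-2N(r'-r)^2}\right).$$
Letting $N\to\infty$ yields $p\ge v$. Hence $p=v\in V_k$.

(3) For each $i$, choose a randomized generator with a positive success guarantee for $\mathcal L_i$, and run infinitely many independent copies of it. On a fixed $\mathcal P$-enumeration of a language in the union, some copy succeeds almost surely. Apply Lemma 4.3 with all singletons as coalitions. Draw $j\in[k]$ uniformly at the start, and in each round copy the generator in $H_j(t)$. This succeeds whenever $j=\ell$. ∎

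### 4.3 A Nested Diagonalization

**The Adversary's Orders.** Fix directions $\delta_2,\dots,\delta_k$, each either increasing or decreasing. We define blocks and chains recursively.

- The only *$0$-chain* is the empty sequence, and a *$1$-block* is a single integer.
- For $j\ge1$, a *$j$-chain* is a concatenation $B_1\cdots B_r$ of $j$-blocks with $B_1<\dots<B_r$, where $r\ge0$.
- For $j\ge2$, a *$j$-block* is a listing of a nonempty finite interval of integers. It consists of a $(j-1)$-chain followed by the remaining elements of the interval in direction $\delta_j$.

Every block lists an interval. For $j<k$, every $j$-block is a $(j+1)$-block, so every $j$-chain is a $(j+1)$-chain. Call $\mathcal P$ *$k$-rich* if, for some choice of directions, it contains the pattern of every $k$-chain.

**Lemma 4.6.** *$\mathsf{Merge}_k$ is $k$-rich, and $\mathsf{Stack}$ is $k$-rich for every $k$.*

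*Proof.* First take all directions increasing. A $1$-chain is increasing. Forming a $j$-block from a $(j-1)$-chain adds one increasing subsequence, and concatenating blocks $B_1<\dots<B_r$ adds none. So every $k$-chain splits into at most $k$ increasing subsequences.

Now take all directions decreasing. A subsequence $c,a,b$ of a chain with $a<b<c$ must lie in one block. We show by induction on $j$ that no $j$-block has such a subsequence, the case $j=1$ being trivial. The entry $a$ is followed by the larger entry $b$, so $a$ is not in the final decreasing part. Hence $c$ and $a$ lie in the initial $(j-1)$-chain, and therefore in the same $(j-1)$-block. That block lists an interval, so it also contains $b$. This contradicts the induction hypothesis. ∎

**The Hard Collections.** Give each integer the color in $[N]$ to which it is congruent modulo $N$. For a coalition $J\subseteq[N]$, let $A_J$ be the set of integers with color in $J$. Define
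$$\mathcal L_J=\{K\subseteq\mathbb N: A_J\setminus K\text{ is finite}\},\qquad \mathcal L[\mathcal J]=\bigcup_{J\in\mathcal J}\mathcal L_J.$$
Let $F_c$ be the generator that outputs the least integer of color $c$ above $\max S_t$. Its output in round $t$ exceeds $t$. So if $c\in J$ and $K\in\mathcal L_J$, then $F_c$ is correct from a round that depends only on $K$, on every enumeration.

**Proposition 4.7.** *If $\mathcal P$ is $k$-rich, then $p_{\mathcal P}(\mathcal L[\mathcal J])\le v_k(\mathcal J)$.*

To prove this, fix directions that witness $k$-richness, and fix $\varepsilon>0$. Let $G$ be a randomized generator that succeeds with probability at least $q$ on every $\mathcal P$-enumeration of every language in $\mathcal L[\mathcal J]$. Events below are measurable sets of seeds.

**Lemma 4.8 (Locking).** *Let $\sigma$ be a $k$-chain, $j\in[k]$, and $J\in\mathcal J$. There are a nonempty $j$-chain $\beta>\sigma$ and an event $E$ with $\Pr[E]\ge q-\varepsilon$ such that $\tau=\sigma\beta$ satisfies*
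$$\Pr\big[E\text{ and }G(\tau)\le\max\tau\big]\le\varepsilon,\tag{1}$$
*and, for every $(j-1)$-chain $\rho>\tau$, including the empty one,*
$$\Pr\big[E,\ \ G(\tau\rho)>\max(\tau\rho),\text{ and }G(\tau\rho)\notin A_J\big]\le2\varepsilon.\tag{2}$$

*Proof.* A *move* from a finite sequence $\eta$ is specified by a $(j-1)$-chain $\rho>\eta$ and an integer $M\in A_J$ with $M>\max(\eta\rho)$. It appends three parts to $\eta$:

1. the chain $\rho$;
2. the remaining integers of $(\max\eta,\max(\eta\rho)]$, in direction $\delta_j$;
3. the elements of $A_J\cap(\max(\eta\rho),M]$, in increasing order.

If $\rho$ is empty, as it always is for $j=1$, then the first two parts are empty. Otherwise they form a $j$-block. Thus a move appends a nonempty $j$-chain that lies above $\eta$, has maximum $M$, and contains $A_J\cap(\max\eta,M]$.

A *position* is a finite sequence of moves starting from $\sigma$, and a *play* is an infinite one. Every position produces a $k$-chain. So every play produces a $\mathcal P$-enumeration of a language that contains all elements of $A_J$ above $\max\sigma$. This language belongs to $\mathcal L_J$.

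For a play $x$, let $W_T(x)$ be the event that $G$ is correct in every round $t\ge T$. These events increase with $T$, and their union has probability at least $q$. Consider pairs $(E,T)$, where $T\in\mathbb N$ and $E\subseteq[0,1]$ is a finite union of intervals with rational endpoints. There are countably many such pairs. Say that $(E,T)$ *covers* $x$ if
$$\Pr[E]\ge q-\varepsilon\quad\text{and}\quad\Pr[E\setminus W_T(x)]\le\varepsilon.$$
Every play is covered by some pair. To see this, choose $T$ with $\Pr[W_T(x)]\ge q-\varepsilon/2$, and approximate $W_T(x)$ in measure to within $\varepsilon/2$.

We claim that there are a pair $(E,T)$ and a position such that *every position extending it can be continued to a play covered by $(E,T)$*. Suppose not, and list the pairs. At stage $i$, extend the current position to one that has no continuation covered by the $i$-th pair, and then make one more move. The resulting play is covered by no pair, a contradiction.

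Fix such a pair and position. The property is inherited by extensions, so we may assume that the position has at least one move and produces a sequence $\tau$ of length at least $T$.

To prove (1), continue the position to a covered play $x$. All later examples exceed $\max\tau$, so an output $G(\tau)\le\max\tau$ is incorrect on $x$. The event in (1) is therefore contained in $E\setminus W_T(x)$.

To prove (2), fix $\rho$. Choose $M\in A_J$ above $\max(\tau\rho)$ so large that $\Pr[G(\tau\rho)>M]\le\varepsilon$. Make the move $(\rho,M)$ and continue to a covered play $x$. The sequence $\tau\rho$ is a prefix of this enumeration, and every enumerated integer in $(\max(\tau\rho),M]$ belongs to $A_J$. So the event in (2) is contained in
$$\big(E\setminus W_T(x)\big)\cup\{G(\tau\rho)>M\},$$
which has probability at most $2\varepsilon$. ∎

*Proof of Proposition 4.7.* We define a $k$-chain $\tau_h$ and an event $E_h$ for every history $h$. Let $\tau_\emptyset$ be the empty sequence. If $h=h^-J$ has length $i$, apply Lemma 4.8 to $\sigma=\tau_{h^-}$, the coalition $J$, and $j=k+1-i$. Call the resulting sequence $\tau_h$ and the resulting event $E_h$.

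If a history $h'$ is a prefix of $h$, then $\tau_h=\tau_{h'}\rho$ for a $(k-|h'|)$-chain $\rho>\tau_{h'}$. So inequality (2) for $h'$ applies to the input $\tau_h$.

Let $Z$ be the union of the following events, over all histories $h$ and all histories $h'$ that are prefixes of $h$:
$$E_h\cap\{G(\tau_h)\le\max\tau_h\},\qquad E_{h'}\cap\{G(\tau_h)>\max\tau_h,\ G(\tau_h)\notin A_{J(h')}\}.$$
If $U$ is the number of histories, then $\Pr[Z]\le(2k+1)U\varepsilon$.

For $\omega\notin Z$ let $R(\omega)=\{h:\omega\in E_h\}$, and for $\omega\in Z$ let $R(\omega)=\emptyset$. We check that $R(\omega)$ is a rule. Let $h\in R(\omega)$ and $w=G_\omega(\tau_h)$. Since $\omega$ avoids the events of the first kind, $w>\max\tau_h$. Since it avoids those of the second kind, $w\in A_{J(h')}$ for every prefix $h'\in R(\omega)$ of $h$. The color of $w$ is therefore common to all these coalitions.

Every history belongs to this random rule with probability at least $q-\varepsilon-(2k+1)U\varepsilon$. As $U$ does not depend on $\varepsilon$, we conclude that $v_k(\mathcal J)\ge q$. ∎

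### 4.4 Proof of Theorem 3.1

We begin with an explicit form of the lower bound.

**Theorem 4.9.** *Let $k\ge2$. For $i\in[k]$, let $\mathcal K_i$ consist of the languages that contain all but finitely many of the integers not congruent to $i$ modulo $k$. The union of any $k-1$ of these collections is non-uniformly generatable. If $\mathcal P$ is $k$-rich, the union of all $k$ is not $\mathcal P$-generatable, and hence $\operatorname{un}(\mathcal P)\ge k$.*

*Proof.* Take $N=k$, so that $\mathcal K_i=\mathcal L_{[k]\setminus\{i\}}$. The generator $F_c$ non-uniformly generates $\bigcup_{i\ne c}\mathcal K_i$. The $k$ coalitions $[k]\setminus\{i\}$ have empty intersection. By Proposition 4.7 and Lemma 4.1(3), the full union has optimal success probability at most $1-1/k$. ∎

Proposition 4.5(1) gives $\operatorname{un}(\mathsf{Merge}_k)\le k$, which settles $k=1$. For $k\ge2$, Lemma 4.6 and Theorem 4.9 give the matching lower bound and the required collections. Their full union is $\mathsf{Merge}_{k-1}$-generatable because $\operatorname{un}(\mathsf{Merge}_{k-1})\le k-1$. This proves Theorem 3.1. ∎

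### 4.5 Proof of Theorem 3.2

The properties of $V_k$ are in Lemma 4.1. Proposition 4.5 gives $\operatorname{Spec}(\mathsf{Merge}_k)\subseteq V_k$ and the statement on countable unions. It remains to realize every element of $V_k$.

Fix $\mathcal J$ and apply Lemma 4.4 to the generators $F_1,\dots,F_N$. The coalition $J$ is good on every enumeration of every language in $\mathcal L_J$. So $p_{\mathsf{Merge}_k}(\mathcal L[\mathcal J])\ge v_k(\mathcal J)$. Lemma 4.6 and Proposition 4.7 give the reverse inequality, and therefore
$$p_{\mathsf{Merge}_k}(\mathcal L[\mathcal J])=v_k(\mathcal J).$$

The value $0$ is realized by the collection of all languages, by the argument of [HKMV25, Appendix A]. Given $G$, let $x_1=1$ and choose $x_{t+1}>x_t$ so that $\Pr[G(x_1,\dots,x_t)\ge x_{t+1}]\le2^{-t}$. On this sorted enumeration, $G$ is correct in round $t$ with probability at most $2^{-t}$. So it succeeds with probability $0$. ∎

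### 4.6 Proof of Theorem 3.3

The first case is Proposition 4.5. In the second case, $\mathcal P$ is $k$-rich for every $k$ by Lemma 4.6. So $\operatorname{un}(\mathcal P)=\infty$ by Theorem 4.9.

Let $r\in[0,1]$, and choose integers $1\le a_i\le k_i$ with $\inf_i a_i/k_i=r$. Partition $\mathbb N$ into infinite sets $X_1,X_2,\dots$, and let $e_i:\mathbb N\to X_i$ be the increasing bijection. Define
$$\mathcal L=\{e_i(K): i\in\mathbb N,\ K\in\mathcal L[\mathcal J_{a_i,k_i}]\}.$$

The first example reveals $i$. A generator can then draw one color $c$ of the $i$-th construction uniformly at random, and always output the least element of $e_i(A_{\{c\}})$ above $\max S_t$. It succeeds with probability at least $a_i/k_i\ge r$.

Conversely, $e_i$ preserves patterns. A randomized generator for $\mathcal L$ therefore gives one for $\mathcal L[\mathcal J_{a_i,k_i}]$ with the same guarantee: translate the examples by $e_i$, translate outputs in $X_i$ back, and treat other outputs arbitrarily. Proposition 4.7 and Lemma 4.1(4) now give $p_{\mathcal P}(\mathcal L)\le a_i/k_i$ for every $i$. Hence $p_{\mathcal P}(\mathcal L)=r$. ∎

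## 5 Concluding Remarks

The closure theorem of [PWZ26b] and the counterexample of [HKMV25] belong to the first two levels of an infinite hierarchy. With $k$ sorted streams, a finite union is decided by its $k$-fold subunions, and a finite game determines how much boosting is possible. Among order classes, such finiteness is lost exactly when the adversary can simulate a stack.

Several questions remain. We have determined $V_k$ explicitly only for $k\le3$, and our bound on its size is a tower of exponentials. We have not shown that the supremum defining $p_{\mathsf{Merge}_k}(\mathcal L)$ is always attained. Finally, Appendix A finds the union number of every order class for generators that do not stall. Without that assumption, we have only upper and lower bounds for a general order class.

## References

- **[AFSS01]** K. Apsītis, R. Freivalds, R. Simanovskis, J. Smotrovs. Closedness properties in ex-identification. *Theoretical Computer Science* 268(2), 2001.
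- **[BB75]** L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.
- **[BPZ26]** Y. Bai, D. Panigrahi, I. Zhang. Language generation in the limit: Noise, loss, and feedback. SODA 2026. arXiv:2507.15319.
- **[ES35]** P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2, 1935.
- **[HKMV25]** S. Hanneke, A. Karbasi, A. Mehrotra, G. Velegkas. On union-closedness of language generation. NeurIPS 2025. arXiv:2506.18642.
- **[JS95]** S. Jain, A. Sharma. On aggregating teams of learning machines. *Theoretical Computer Science* 137, 1995.
- **[KM24]** J. Kleinberg, S. Mullainathan. Language generation in the limit. NeurIPS 2024.
- **[Knu68]** D. E. Knuth. *The Art of Computer Programming*, Vol. 1. Addison-Wesley, 1968.
- **[LHJG26]** X. Li, A. Han, J. Jiang, J. Gao. Characterizing language generation in the limit: Finite witnesses and a separation-width hierarchy. arXiv:2609.10525.
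- **[LRT25]** J. Li, V. Raman, A. Tewari. Generation through the lens of learning theory. COLT 2025.
- **[MVYZ25]** A. Mehrotra, G. Velegkas, X. Yu, F. Zhou. Language generation with infinite contamination. Preprint, 2025.
- **[Pit89]** L. Pitt. Probabilistic inductive inference. *Journal of the ACM* 36(2), 1989.
- **[PWZ26a]** D. Panigrahi, F. Wei, I. Zhang. Hallucination rates in language generation. arXiv:2607.23361.
- **[PWZ26b]** D. Panigrahi, F. Wei, I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881.

## A Further Results

### A.1 The Exact Level of Every Order Class

Call a generator *non-stalling* if, on every $\mathcal P$-enumeration of any language, it outputs no integer infinitely often. A randomized generator is non-stalling if this holds for every seed. Define $\operatorname{un}^*$ and $\operatorname{Spec}^*$ as in Section 2, allowing only non-stalling generators.

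Every order class is $1$-rich, and $(k+1)$-richness implies $k$-richness. Let $d(\mathcal P)$ be the supremum of the $k$ for which $\mathcal P$ is $k$-rich, and put $V_\infty=[0,1]$.

**Theorem A.1.** *For every order class $\mathcal P$,*
$$\operatorname{un}^*(\mathcal P)=d(\mathcal P)\qquad\text{and}\qquad\operatorname{Spec}^*(\mathcal P)=V_{d(\mathcal P)}.$$

For example, suppose sorted data is shuffled through a buffer that holds $b$ strings. Then each example is followed by fewer than $b$ smaller ones. This order class is not $2$-rich, so non-stalling generation is closed under finite unions for every fixed $b$.

The proof replaces towers by combs. Fix a *width* $n$. A *comb of height $1$* is a single integer. A *comb-row of height $j$* is a concatenation $B_1\cdots B_n$ of combs of height $j$ with $B_1<\dots<B_n$. A *comb of height $j+1$* is such a comb-row followed, in any order, by *teeth* $y_1,\dots,y_n$ that satisfy
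$$y_1<B_1<y_2<B_2<\dots<y_n<B_n.\tag{3}$$

**Lemma A.2.** *If $\mathcal P$ is not $m$-rich, then for some $n$ no comb-row of height $m$ and width $n$ has its pattern in $\mathcal P$.*

*Proof.* Call a comb or comb-row *$\delta$-monotone* if each of its constituent combs of height $j\ge2$ lists its teeth in direction $\delta_j$. Call it *monotone* if this holds for some $\delta$.

We first show that, for all $j$ and $n$, every sufficiently wide comb of height $j$ contains a monotone comb of height $j$ and width $n$, and likewise for comb-rows. This is trivial for combs of height $1$. Suppose it holds for combs of height $j$. In a sufficiently wide comb-row of height $j$, every $B_i$ contains a monotone comb of width $n$, and at least $n^2$ of these have the same directions. This proves the statement for comb-rows of height $j$.

If the comb-row is followed by teeth, consider the $n^2$ teeth with the same indices. Any sequence of $n^2$ distinct numbers has a monotone subsequence of length $n$ [ES35]. Keeping $n$ such teeth and their combs proves the statement for combs of height $j+1$.

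Now suppose $\mathcal P$ contains patterns of comb-rows of height $m$ and every width. It then contains monotone ones of every width, and one choice of $\delta$ occurs for arbitrarily large widths.

Every $j$-block with directions $\delta$ embeds, as a pattern, in every $\delta$-monotone comb of height $j$ whose width is at least the length of the block. The same holds for $j$-chains and comb-rows. This follows by induction, starting from the trivial case of $1$-blocks. For a chain, send its $i$-th block into the $i$-th comb. For a $j$-block, list the $(j-1)$-blocks of its initial chain and its remaining elements together in increasing order, which is possible because blocks list intervals. Send the $i$-th item into $B_i$ if it is one of those blocks, and to $y_i$ otherwise. This preserves the order of values by (3), and the order of positions by $\delta$-monotonicity.

Thus $\mathcal P$ contains the pattern of every $m$-chain, so it is $m$-rich. ∎

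*Proof of Theorem A.1.* If $d(\mathcal P)=\infty$, the argument of Section 4.6 applies. It uses only richness, and the generators it constructs are non-stalling.

Suppose $d(\mathcal P)=k<\infty$, and take $n$ from Lemma A.2 with $m=k+1$. We show that Lemma 4.3 holds for non-stalling generators. Let auditor $j$ advance when $x_{s+1},\dots,x_t$ contains a comb-row $B_1\cdots B_n$ of height $j$ and there are pending claims $y_1,\dots,y_n$ that satisfy (3). Define recurrence using combs of width $n$. As before, height $1$ is recurrent and height $k+1$ is not. Let $\ell$ be the largest recurrent height in $[k]$.

Step 1 is unchanged. In Step 2, all $n$ pending claims of the good coalition are enumerated later, in some order. They complete a comb of height $\ell+1$, which gives the same contradiction.

In Step 3, a failing generator that does not stall outputs infinitely many distinct integers outside $K$ after the last advance. So we can choose such an integer $y_1$, then a comb $B_1>y_1$ of height $\ell$ that appears after the last advance, then such an integer $y_2>B_1$, then a later comb $B_2>y_2$, and so on up to $B_n$. Once all these outputs and combs have appeared, the auditor advances, a contradiction.

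The generator $G^R$ of Lemma 4.4 always copies one of finitely many non-stalling generators, so it is non-stalling. The proofs of Proposition 4.5(1) and (2) now give $\operatorname{un}^*(\mathcal P)\le k$ and $\operatorname{Spec}^*(\mathcal P)\subseteq V_k$.

Finally, the generators $F_c$ are non-stalling, and Proposition 4.7 holds against all generators. Theorem 4.9 therefore gives $\operatorname{un}^*(\mathcal P)\ge k$, a bound that is trivial for $k=1$. The argument of Section 4.5 realizes every element of $V_k$. ∎
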